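# Lower Semicontinuous Maps without Fixed Points and Systems of Generalized Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Kakutani–Fan–Glicksberg theorem has no lower semicontinuous counterpart. If a compact convex subset of a Hausdorff locally convex space can be mapped continuously onto an uncountable product of intervals, then it has a lower semicontinuous self-map with nonempty compact convex values and no fixed point. We also give one example with metrizable values and one with a Corson compact domain. For compact convex sets generated by dyadic compacta, in particular for products of metrizable ones, the metrizability hypothesis in Wu's fixed point theorem is therefore necessary as well as sufficient. On such strategy sets we consider systems of generalized vector quasi-equilibrium problems with lower semicontinuous closed convex constraints, closed fixed point sets, and partially diagonally quasiconvex data satisfying an open graph condition. All these systems are solvable if and only if every strategy set is metrizable.

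**Key words:** Debreu type equilibrium problem, fixed point, lower semicontinuous map, metrizability, open lower sections, system of generalized vector quasi-equilibrium problems, Tychonoff cube

## 1. Introduction and Formulations

Systems of vector quasi-equilibrium problems were introduced by Ansari et al. [1] to treat constrained games with vector payoffs. Building on [2], Peng, Lee and Yang [3] formulated four set-valued versions and proved their solvability for an arbitrary index set; see [4] for later work. The constraint maps in [3] have open lower sections, as in [5, 6]. This is restrictive: a single-valued map has open lower sections only if it is locally constant. Lower semicontinuity covers both this hypothesis and the continuous constraints of Debreu [7]. We ask whether it is enough.

All vector spaces are real, and all locally convex spaces are Hausdorff. We write $coA$, $\overline{co}A$, $clA$ and $intA$ for the convex hull, closed convex hull, closure and interior of $A$. The first uncountable ordinal is $\omega_1$.

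Let $I$ be an index set. For $i\in I$, let $X_i$ be a nonempty compact convex subset of a locally convex space and $Z_i$ a topological vector space. Write the points of $X=\prod_{i\in I}X_i$ as $x=(x^i,x_i)$. Let $D_i:X\to2^{X_i}$, $C_i:X\to2^{Z_i}$ and $\Psi_i:X\times X_i\to2^{Z_i}$ be set-valued maps. With their auxiliary variable suppressed, the four problems of [3] ask for $\bar x\in X$ such that, for each $i$, we have $\bar x_i\in D_i(\bar x)$ and every $z_i\in D_i(\bar x)$ satisfies, respectively,

(I) $\Psi_i(\bar x,z_i)\subseteq Z_i\setminus(-intC_i(\bar x))$;

(II) $\Psi_i(\bar x,z_i)\not\subseteq-intC_i(\bar x)$;

(III) $\Psi_i(\bar x,z_i)\subseteq C_i(\bar x)$;

(IV) $\Psi_i(\bar x,z_i)\cap C_i(\bar x)\neq\emptyset$.

For a problem of any of these types, let $P_i(x)$ be the set of $z_i\in X_i$ for which the required relation fails at $x$. We consider the following hypotheses for each $i$.

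(H1) $D_i$ is lower semicontinuous with nonempty closed convex values.

(H2) $W_i=\{x\in X:x_i\in D_i(x)\}$ is closed.

(H3) $P_i$ has an open graph in $X\times X_i$, and $x_i\notin coP_i(x)$ for all $x\in X$.

*Remark 1.1.* The second part of (H3) is the partial diagonal quasiconvexity of [3]. The coercivity and Φ-condensing conditions of [3] hold automatically, since $X$ is compact.

Two special cases are of particular interest.

(a) Let each $C_i$ be a fixed proper closed convex cone with nonempty interior, let $\phi_i:X\to Z_i$, and put $\Psi_i(x,z_i)=\{\phi_i(x^i,z_i)-\phi_i(x)\}$. Then (I) and (II) become the Debreu type equilibrium problem for vector-valued functions (Debreu VEP) of [1, 3].

(b) If $I$ is a singleton and $P$ has empty values, the problem is to find $\bar x\in D(\bar x)$.

Case (b) raises a basic question.

> Does every lower semicontinuous self-map of a nonempty compact convex subset of a locally convex space, with nonempty closed convex values, have a fixed point?

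For upper semicontinuous maps this is the theorem of Fan [8] and Glicksberg [9], and for maps with open lower sections it is Browder's theorem [5]. For lower semicontinuous maps, Michael's selection theorem [10] gives a positive answer on metrizable sets, and Wu [11] extended this to families of maps with metrizable ranges. Related selection and fixed point results are in [12]. Quasi-equilibrium problems with lower semicontinuous constraints are treated in [13, 14] in finite-dimensional or metrizable settings.

Without metrizability, almost fixed points still exist [15]. Continuous selections may fail to exist [16], and their existence for all such maps characterizes the metrizability of the range [17]. A map without selections may still have fixed points, however, and we know of no earlier answer to the question above.

We answer it in the negative, with no special set-theoretic assumption. Section 2 collects the tools. In Section 3 we construct a counterexample on every uncountable product of intervals, and transfer it to every compact convex set that maps continuously onto such a product. This gives exact existence criteria for compact convex sets generated by dyadic compacta. Section 4 applies the results to the (Debreu VEP).

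## 2. Preliminaries

From now on, a *compact convex set* is a nonempty compact convex subset of a locally convex space. Cubes $[0,1]^\Gamma$ always carry the product topology. The notation $\|u\|=\sup_\gamma|u_\gamma|$ is used only for estimates. We write $Q=[0,1]^{\{1,2,\dots\}}$ for the Hilbert cube.

DEFINITION 2.1. A map $T:S\to2^Y$ between topological spaces is *lower semicontinuous* (l.s.c.) if $\{x:T(x)\cap V\ne\emptyset\}$ is open for every open $V\subseteq Y$. It has *open lower sections* if $\{x:y\in T(x)\}$ is open for every $y\in Y$. A *Michael map* is an l.s.c. map with nonempty closed convex values in a compact convex set. A compact convex set $X$ has *property* (L) if every Michael map $X\to2^X$ has a fixed point.

Maps with open lower sections are l.s.c. Lower semicontinuity is preserved by taking closures or convex hulls of the values, and by intersecting them with a fixed open set [10].

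DEFINITION 2.2. A compact Hausdorff space is *dyadic* if it is a continuous image of some $\{0,1\}^\Gamma$. It is *Corson compact* if it is homeomorphic to a subset of a cube in which every point has only countably many nonzero coordinates.

Our constructions rest on the following modification of Abel summation.

EXAMPLE 2.1. Define $a:[0,1]\times Q\to[0,1]$ by
$$
a(\tau,v)=\begin{cases}1,&\tau\le\frac12,\\[2pt] (2\tau-1)\displaystyle\sum_{n\ge1}(2-2\tau)^{n-1}v_n,&\tau>\frac12,\end{cases}
$$
where $0^0=1$. For $\tau>\frac12$ the coefficients of the $v_n$ are nonnegative and sum to $1$. Let $Q_1$ be the set of sequences in $Q$ that are eventually equal to $1$. This set is dense in $Q$. The function $a$ has three properties.

(A1) For each $\tau$, the function $a(\tau,\cdot)$ is continuous and affine on $Q$.

(A2) If $\tau>\frac12$, then $a(\tau,v)\le\sup_nv_n$.

(A3) For each $v\in Q_1$, the function $a(\cdot,v)$ is continuous on $[0,1]$.

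The first two are clear. For (A3), note that
$$1-a(\tau,v)=\max\{2\tau-1,0\}\sum_{n\ge1}(2-2\tau)^{n-1}(1-v_n),$$
where only finitely many terms are nonzero.

We use the following two published results.

LEMMA 2.1 (Wu [11]). *Let $I$ be any index set, let each $X_i$ be a metrizable compact convex set, and let $F_i:\prod_jX_j\to2^{X_i}$ be Michael maps. Then some $x$ satisfies $x_i\in F_i(x)$ for all $i$. In particular, metrizable compact convex sets have property* (L).

LEMMA 2.2 (see Hagler [18]). *A dyadic compact space of weight $\omega_1$ contains a copy of $\{0,1\}^{\omega_1}$.*

*Remark 2.1.* A nonmetrizable compact Hausdorff space has a continuous Hausdorff image of weight $\omega_1$, and $\{0,1\}^{\omega_1}$ maps continuously onto $[0,1]^{\omega_1}$. By Lemma 2.2 and Tietze's theorem, every compact Hausdorff space containing a nonmetrizable dyadic subspace therefore maps continuously onto $[0,1]^{\omega_1}$.

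We also need the standard device of irreducible maps. Let $X$ be compact Hausdorff and let $g:X\to\mathbb R^\Gamma$ be continuous, with $g(X)\supseteq\{0,1\}^\Gamma$. Zorn's lemma gives a minimal closed set $L\subseteq X$ with $g(L)=\{0,1\}^\Gamma$. We call $L$ a *minimal set for $g$*. A *pattern* is a function $c$ from a finite subset of $\Gamma$ to $\{0,1\}$. The set
$$L[c]=\{x\in L:g(x)\text{ extends }c\}$$
is nonempty, and it is open and closed in $L$. Moreover,
$$\text{every nonempty relatively open }V\subseteq L\text{ contains some }L[c].\tag{1}$$
Indeed, $g(L\setminus V)$ is a proper closed subset of $\{0,1\}^\Gamma$, so it contains no extension of some pattern $c$.

The next lemma is a form of a theorem of Talagrand [19]. We include a proof.

LEMMA 2.3. *Suppose that a compact convex set $X$ maps continuously onto $[0,1]^{\omega_1}$. Then there is an uncountable family $p=(p_\gamma)_{\gamma\in\Gamma}$ of continuous affine functions on the ambient space, uniformly bounded on $X$, such that $p(X)\supseteq[0,1]^\Gamma$.*

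*Proof.* Let $g$ be the given surjection and $L$ a minimal set for $g$. Fix $\alpha<\omega_1$ and choose $x\in L$ with $g_\alpha(x)=0$. By separation and compactness, there are finitely many continuous affine functions $\ell_j$ such that $\ell_j(x)<0$ for all $j$, and the sets $\{\ell_j>1\}$ cover $\{y\in L:g_\alpha(y)=1\}$. By (1), there is a pattern $c_\alpha^0$ such that all $\ell_j$ are negative on $L[c_\alpha^0]$.

Let $c$ consist of the restriction of $c^0_\alpha$ to the ordinals below $\alpha$, together with the value $1$ at $\alpha$. Then $L[c]$ meets $\{\ell_j>1\}$ for some $j$. Put $p_\alpha=\ell_j$. By (1), there is a pattern $c_\alpha^1$ extending $c$ such that $p_\alpha>1$ on $L[c^1_\alpha]$. Enlarge $c_\alpha^0$ by the part of $c_\alpha^1$ below $\alpha$. The two patterns now have the same restriction $e_\alpha$ to the ordinals below $\alpha$, and
$$p_\alpha<0\text{ on }L[c_\alpha^0],\qquad p_\alpha>1\text{ on }L[c_\alpha^1].\tag{2}$$

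By the pressing-down lemma [20], $e_\alpha$ equals a fixed pattern $e$ for uncountably many $\alpha$. Among these choose, by recursion, an uncountable set $\Gamma$ such that the domains of $c_\alpha^0$ and $c_\alpha^1$ lie below $\beta$ whenever $\alpha<\beta$ belong to $\Gamma$. Passing to an uncountable subset, we may assume that the $p_\alpha$, $\alpha\in\Gamma$, are uniformly bounded on $X$.

Patterns belonging to different members of $\Gamma$ overlap only in $e$. Hence, by (2), for every finite $F\subseteq\Gamma$ and every $F'\subseteq F$, some $y\in X$ satisfies $p_\alpha(y)>1$ for $\alpha\in F'$ and $p_\alpha(y)<0$ for $\alpha\in F\setminus F'$.

Given $u\in[0,1]^F$ and $b\in\mathbb R^F$, the choice $F'=\{\alpha:b_\alpha>0\}$ gives $\sum_{\alpha\in F}b_\alpha(p_\alpha(y)-u_\alpha)\ge0$. Thus $u$ cannot be strictly separated from the compact convex image of $X$ in $\mathbb R^F$, and so it belongs to that image. Since $F$ is arbitrary, compactness gives $p(X)\supseteq[0,1]^\Gamma$. □

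Affine surjections need not be open, so lower semicontinuity cannot simply be pulled back through $p$. Averaging provides a substitute.

LEMMA 2.4. *Let $X$ be a compact convex set and $p:X\to\mathbb R^\Gamma$ a continuous affine map with $p(X)\supseteq[0,1]^\Gamma$. There is a compact convex set $K\subseteq X$ with $p(K)=[0,1]^\Gamma$ and the following property. For every $z\in K$, every neighborhood $V$ of $z$ in $K$ and every $\varepsilon>0$, there is a finite $F\subseteq\Gamma$ such that each $u\in[0,1]^\Gamma$ agreeing with $p(z)$ on $F$ satisfies $\|p(z')-u\|\le\varepsilon$ for some $z'\in V$.*

*Proof.* Let $L$ be a minimal set for $p$ and put $K=\overline{co}L$. Then $p(K)=[0,1]^\Gamma$.

We first show that if a closed convex set $C\subseteq K$ has nonempty interior in $K$, then $p(C)$ projects onto $[0,1]^{\Gamma\setminus G}$ for some finite $G$. The interior of $C$ contains a finite convex combination $\sum_j\lambda_jy_j$ of points of $L$. By continuity and (1), there are patterns $c_j$ with $\sum_j\lambda_jL[c_j]\subseteq C$. Let $G$ be the union of their domains. For $u\in\{0,1\}^{\Gamma\setminus G}$, each $L[c_j]$ contains a point whose image agrees with $u$ outside $G$. Hence so does $C$. The projection of $p(C)$ is compact and convex and contains all vertices of $[0,1]^{\Gamma\setminus G}$, so it is the whole cube.

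Now let $z,V,\varepsilon$ be given. We may assume that $V$ is closed and convex. Choose an integer $N\ge2/\varepsilon$ and put $F_0=\emptyset$. For $k=1,\dots,N$, let
$$V_k=\{y\in V:|p_\gamma(y)-p_\gamma(z)|\le1/N\text{ for all }\gamma\in F_{k-1}\},$$
and choose a finite $F_k\supseteq F_{k-1}$ such that $p(V_k)$ projects onto $[0,1]^{\Gamma\setminus F_k}$. Put $F=F_N$.

Suppose that $u$ agrees with $p(z)$ on $F$. Choose $z_k\in V_k$ with $p(z_k)=u$ outside $F_k$. Then $|p_\gamma(z_k)-u_\gamma|$ is at most $1$ for $\gamma\in F_k\setminus F_{k-1}$, and at most $1/N$ for all other $\gamma$. The sets $F_k\setminus F_{k-1}$ are disjoint. Therefore $z'=\frac1N\sum_kz_k\in V$ satisfies $\|p(z')-u\|\le2/N\le\varepsilon$. □

## 3. Existence and Nonexistence Results

We begin with products of intervals.

THEOREM 3.1. *For every uncountable set $\Gamma$, there is a Michael map $T$ of $[0,1]^\Gamma$ into itself such that*
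$$\|u-u'\|\ge\tfrac12\qquad\text{for all }u\in[0,1]^\Gamma\text{ and }u'\in T(u).$$
*In particular, $T$ has no fixed point.*

*Proof.* The sets $\Gamma$ and $\Gamma\times\{0,1,2,\dots\}$ have the same cardinality. Relabeling the coordinates, we identify the cube with $[0,1]^\Gamma\times Q^\Gamma$. Its points are pairs $(t,v)$, where $t_\alpha\in[0,1]$ and $v_\alpha=(v_{\alpha,n})_{n\ge1}\in Q$ for $\alpha\in\Gamma$. Put
$$\Delta=\Big\{w\in Q^\Gamma:\ \sum_{\alpha\in\Gamma}w_{\alpha,n}\le n\ \text{ for every }n\ge1\Big\}.$$
The inequalities mean that all finite subsums are at most $n$, so $\Delta$ is nonempty, compact and convex. Define
$$T(t,v)=\{(s,w):\ w\in\Delta,\ \ s_\alpha=a(t_\alpha,w_\alpha)\text{ for all }\alpha\in\Gamma\}.$$
By (A1), the values of $T$ are nonempty, compact and convex.

Let $(s,w)\in T(t,v)$. For each $n$, only countably many $w_{\alpha,n}$ are nonzero. Since $\Gamma$ is uncountable, $w_\alpha=0$ for some $\alpha$. For this $\alpha$ we have $s_\alpha=1$ if $t_\alpha\le\frac12$, and $s_\alpha=0$ if $t_\alpha>\frac12$. In both cases $|s_\alpha-t_\alpha|\ge\frac12$, which proves the inequality.

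It remains to prove lower semicontinuity. Let $(s,w)\in T(t,v)$. Consider the basic neighborhood $V$ of $(s,w)$ given by
$$|s'_\alpha-s_\alpha|<\varepsilon,\qquad|w'_{\alpha,n}-w_{\alpha,n}|<\varepsilon\qquad(\alpha\in F,\ n\le m),$$
where $F\subseteq\Gamma$ is finite. For an integer $M\ge\max\{m,|F|\}$, put
$$
w'_{\alpha,n}=\begin{cases}w_{\alpha,n},&\alpha\in F,\ n\le M,\\ 1,&\alpha\in F,\ n>M,\\ 0,&\alpha\notin F.\end{cases}
$$
Then $w'\in\Delta$: the bound for $n\le M$ is inherited from $w$, and for $n>M$ the sum is $|F|\le n$. By (A1), we can fix $M$ so large that $|a(t_\alpha,w'_\alpha)-s_\alpha|<\varepsilon$ for all $\alpha\in F$.

For $\alpha\in F$ we have $w'_\alpha\in Q_1$. By (A3), the set
$$U=\{(t',v'):|a(t'_\alpha,w'_\alpha)-s_\alpha|<\varepsilon\text{ for all }\alpha\in F\}$$
is an open neighborhood of $(t,v)$. For $(t',v')\in U$, put $s'_\alpha=a(t'_\alpha,w'_\alpha)$ for every $\alpha\in\Gamma$. Then $(s',w')\in T(t',v')\cap V$. Hence $T$ is l.s.c. □

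*Remark 3.1.* The theorem is sharp in two respects. For countable $\Gamma$ there is always a fixed point, by Lemma 2.1. The constant $\frac12$ cannot be increased, as one sees by taking $u$ to be the center of the cube.

*Remark 3.2.* Without the requirement $w\in\Delta$, the map $T$ would be a product of Michael maps with metrizable ranges, and Lemma 2.1 would give a fixed point. Existence is destroyed by countably many shared linear constraints that do not depend on $(t,v)$.

Our main theorem has a purely topological hypothesis.

THEOREM 3.2. *Let $X$ be a compact convex subset of a locally convex space that can be mapped continuously onto $[0,1]^{\omega_1}$. Then there are a Michael map $D:X\to2^X$ and a number $\delta>0$ such that*
$$D(x)\cap\big(x+\delta(X-X)\big)=\emptyset\qquad\text{for all }x\in X.$$
*In particular, $X$ does not have property* (L).

*Proof.* Take $p$ from Lemma 2.3, with $|p_\gamma|\le M$ on $X$ for all $\gamma$. Take $K$ from Lemma 2.4 and $T$ from Theorem 3.1. Define a continuous map $q:X\to[0,1]^\Gamma$ by $q_\gamma=\min\{1,\max\{0,p_\gamma\}\}$, and put
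$$G(x)=\{z\in K:\|p(z)-w\|<\tfrac14\text{ for some }w\in T(q(x))\}.$$
These sets are convex, and they are nonempty because $p(K)=[0,1]^\Gamma$.

We show that $G$ is l.s.c. Let $z\in G(x)$ and let $V$ be a neighborhood of $z$ in $K$. Choose $w\in T(q(x))$ and $\varepsilon>0$ with $\|p(z)-w\|+2\varepsilon<\frac14$. Let $F$ be given by Lemma 2.4 for $z,V,\varepsilon$. For every $x'$ sufficiently near $x$, there is $w'\in T(q(x'))$ with $|w'_\gamma-w_\gamma|<\varepsilon$ for all $\gamma\in F$. Let $u$ agree with $p(z)$ on $F$ and with $w'$ outside $F$. Lemma 2.4 gives $z'\in V$ with $\|p(z')-u\|\le\varepsilon$. Then
$$\|p(z')-w'\|\le\varepsilon+\|u-w'\|\le2\varepsilon+\|p(z)-w\|<\tfrac14.$$
So $z'\in G(x')\cap V$. It follows that $D(x)=clG(x)$ is a Michael map.

For fixed $x$, the set of $(z,w)\in K\times T(q(x))$ with $\|p(z)-w\|\le\frac14$ is compact. Its projection to $K$ therefore contains $D(x)$. By Theorem 3.1, every $z\in D(x)$ satisfies $\|p(z)-q(x)\|\ge\frac14$. Since $p(z)\in[0,1]^\Gamma$, the definition of $q$ gives $\|p(z)-p(x)\|\ge\frac14$. On the other hand, $z\in x+\delta(X-X)$ implies $\|p(z)-p(x)\|\le2M\delta$. Thus $\delta=1/(9M)$ has the required property. □

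One might hope to recover a fixed point by requiring the values to be metrizable, or by requiring all separable subsets of the domain to be metrizable. The next theorem rules out each of these separately.

THEOREM 3.3. (i) *A product of continuum many intervals has a Michael self-map with metrizable values and no fixed point.*

(ii) *There is a Corson compact convex set without property* (L).

*Proof.* We use the points of $Q$ as indices. Let $Y\subseteq[0,1]^Q$ be compact and convex. Suppose that $A:Q\to2^Y$ is a Michael map such that
$$A(x)\text{ is invariant under arbitrary changes, within }[0,1],\text{ of the coordinate }s_x.\tag{3}$$
We first construct a Michael self-map $S$ of $Q\times Y$, without fixed points, such that $S(x,t)\subseteq Q\times A(x)$.

For $x\in Q$, let $\sigma_x$ be the affine homeomorphism of $Q$ given by $(\sigma_xz)_n=z_n$ if $x_n\le\frac12$, and $(\sigma_xz)_n=1-z_n$ otherwise. All coordinates of $\sigma_xx$ are at most $\frac12$. Put
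$$S(x,t)=\{(z,s)\in Q\times A(x):s_x=a(t_x,\sigma_xz)\}.$$
By (A1) and (3), these sets are nonempty, compact and convex. A fixed point would satisfy $t_x=a(t_x,\sigma_xx)$. The right side is $1$ if $t_x\le\frac12$, and is at most $\frac12$ otherwise, by (A2). So there is no fixed point.

Let $(z,s)\in S(x,t)$, and let $V$ be a neighborhood of $z$. Let
$$N=\{s':|s'_b-s_b|<\varepsilon\text{ for all }b\in F\},$$
where $F\subseteq Q$ is finite and contains $x$. Choose $z'\in V$ with $\sigma_xz'\in Q_1$ and $|a(t_x,\sigma_xz')-s_x|<\varepsilon$. By (A3) and the lower semicontinuity of $A$, all $(y,t')$ sufficiently near $(x,t)$ satisfy
$$y\notin F\setminus\{x\},\qquad A(y)\cap N\ne\emptyset,\qquad|a(t'_x,\sigma_xz')-s_x|<\varepsilon.$$
Take a point of $A(y)\cap N$ and change its coordinate with index $y$ to $a(t'_y,\sigma_yz')$. The resulting point $s'$ satisfies $(z',s')\in S(y,t')$. It remains in $N$: if $y\ne x$, then $y\notin F$, and if $y=x$, the last inequality applies. Thus $S$ is l.s.c.

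It remains to choose $Y$ and $A$. Fix a metric $d$ defining the topology of $Q$.

(i) Let $Y=[0,1]^Q$. Let $H$ be the set of functions $h:[0,\infty)\to[0,1]$ that are affine on each interval $[n,n+1]$, $n=0,1,\dots$. With pointwise convergence, $H$ is an affine copy of $Q$. Put
$$A(x)=\{s\in Y:\text{for some }h\in H,\ s_b=h(1/d(b,x))\text{ for all }b\ne x\}.$$
This is a continuous affine image of $H\times[0,1]$. Hence it is compact, convex and metrizable. Clearly (3) holds.

Let $s\in A(x)$ be given by $h$, and let $F\ni x$ be finite. Choose a positive integer $m$ exceeding $1/d(b,x)$ for all $b\in F\setminus\{x\}$. Let $h'\in H$ equal $h$ on $[0,m]$ and $s_x$ on $[m+1,\infty)$. For $y\notin F$, take a member of $A(y)$ given by $h'$. As $y\to x$, its coordinates on $F$ tend to those of $s$. Hence $A$ is l.s.c., and $S$ proves (i).

(ii) We build $Y$ from a hereditary family of sets, following the method of adequate families [21]. Call a finite sequence $(x_1,\dots,x_n)$ of distinct points of $Q$ a *comb* if
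$$d(x_i,x_k)<2d(x_i,x_j)\qquad\text{whenever }i<j\text{ and }i<k.$$
Let $A_0(x)$ consist of the indicator functions of all subsets of combs with last term $x$. Put
$$A(x)=\overline{co}A_0(x),\qquad Y=\overline{co}\bigcup_{x\in Q}A_0(x).$$
A comb ending at $x$ remains a comb when any sufficiently close point $y\ne x$ is appended. Thus $A_0$ has open lower sections, and $A$ is a Michael map. Setting the coordinate with index $x$ to $0$, or to $1$, is a continuous affine operation preserving $A_0(x)$. This and convexity give (3).

We claim that, for each $m\ge0$, every uncountable $U\subseteq Q$ contains a set $B$ of $2^m$ points that meets each comb in at most $m+1$ points. This is clear for $m=0$. Assume it for $m$, and choose two distinct condensation points of $U$, at distance $\rho$. The balls of radius $\rho/10$ around them meet $U$ in uncountable sets. Choose $B_0$ and $B_1$ in these sets by the induction hypothesis.

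No comb contains two points of $B_0$ and two points of $B_1$. Otherwise, let $x_i$ be the earliest of the four, $x_j$ the other one in the same set, and $x_k$ one in the opposite set. We would have
$$4\rho/5\le d(x_i,x_k)<2d(x_i,x_j)\le2\rho/5.$$
Hence $B_0\cup B_1$ meets each comb in at most $m+2$ points, and the claim follows.

For such a set $B$, the inequality $\sum_{b\in B}s_b\le m+1$ holds on every $A_0(x)$, and hence on $Y$. If some $s\in Y$ had $s_b\ge\eta>0$ for uncountably many $b$, the claim would give $\eta2^m\le m+1$ for all $m$, which is false. So every point of $Y$ has countable support, and $Q\times Y$ is Corson compact. □

*Remark 3.3.* The two conclusions cannot be combined. Suppose that $X$ is a Corson compact convex set and $D$ is a Michael self-map with metrizable values. Build a nonempty countable set $B\subseteq X$, closed under midpoints, that contains a dense subset of $D(x)$ for each $x\in B$. Then $clB$ is convex and metrizable. By lower semicontinuity, $D$ maps it into itself, so Lemma 2.1 gives a fixed point.

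*Remark 3.4.* Corson compacta have countable tightness, so they cannot be mapped continuously onto $[0,1]^{\omega_1}$. The hypothesis of Theorem 3.2 is therefore not necessary for the failure of (L), and we do not obtain a description of all sets with property (L). In the following class the answer is complete.

COROLLARY 3.1. *Let the compact convex set $X$ be the closed convex hull of a dyadic compact subset. Then $X$ has property* (L) *if and only if $X$ is metrizable. In particular:*

(a) *a product of metrizable compact convex sets, each with more than one point, has property* (L) *if and only if the number of factors is at most countable;*

(b) *the weak\* compact set of Radon probability measures on a dyadic compact space $L$ has property* (L) *if and only if $L$ is metrizable.*

*Proof.* Sufficiency is Lemma 2.1. Suppose that $X=\overline{co}L$ is not metrizable and $L$ is dyadic. The barycenter map sends the Radon probability measures on $L$ continuously onto $X$. Hence $L$ is not metrizable. Remark 2.1 and Theorem 3.2 show that (L) fails. For (a), products of metrizable compacta are dyadic. For (b), the Dirac measures form a copy of $L$ whose closed convex hull is the whole set. □

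COROLLARY 3.2. *With the weak\* topology, the following sets do not have property* (L):

(a) *the dual unit ball of a Banach space containing an isomorphic copy of $\ell_1(\omega_1)$;*

(b) *the set of finitely additive probability measures on all subsets of an infinite set.*

*In case* (a), *the Michael map can be chosen so that the norm distance from $x$ to $D(x)$ is bounded away from zero.*

*Proof.* (a) Choose vectors $e_\gamma$, $\gamma<\omega_1$, such that every finite combination $\sum b_\gamma e_\gamma$ has norm at least $\sum|b_\gamma|$. By the Hahn–Banach theorem, the image of the dual ball $X$ under $x\mapsto(x(e_\gamma))_\gamma$ contains $[0,1]^{\omega_1}$. Truncating the coordinates gives a continuous surjection onto this cube. Apply Theorem 3.2, noting that $X-X=2X$.

(b) An infinite set has an independent family of subsets $B_\gamma$, $\gamma<\omega_1$ [20]. Ultrafilters show that the image of $\mu\mapsto(\mu(B_\gamma))_\gamma$ contains all vertices of $[0,1]^{\omega_1}$. This image is compact and convex, so it is the whole cube. Apply Theorem 3.2. □

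We now return to Problems (I)–(IV). Part (i) below uses the usual partition of unity argument; compare [11, 13, 14].

THEOREM 3.4. *Let $I$ be any index set and let each $X_i$ be a compact convex set.*

(i) *Suppose that every $X_i$ is metrizable, or that $I$ is a singleton and $X$ has property* (L). *Then every problem of type* (I), (II), (III) *or* (IV) *satisfying* (H1)–(H3) *has a solution.*

(ii) *Suppose that some $X_j$ does not have property* (L). *Then there are constraints $D_i$ and continuous affine functions $\varphi_i:X_i\to\mathbb R$ with the following properties. For*
$$C_i=[0,\infty),\qquad\Psi_i(x,z_i)=\{\varphi_i(z_i)-\varphi_i(x_i)\},$$
*hypotheses* (H1)–(H3) *hold and $\bigcap_iW_i\ne\emptyset$, but none of* (I)–(IV) *has a solution.*

*Proof.* (i) Suppose that there is no solution. The sets
$$N_i=(X\setminus W_i)\cup\{x:D_i(x)\cap P_i(x)\ne\emptyset\}$$
are open by (H1)–(H3), and they cover $X$. Choose closed sets $B_i\subseteq N_i$ that still cover $X$.

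Fix $i$. By compactness and local convexity, $B_i\cap W_i$ is covered by finitely many open sets $U_1,\dots,U_r$ for which there are relatively open convex sets $V_k\subseteq X_i$ satisfying
$$D_i(x)\cap V_k\ne\emptyset,\qquad clV_k\subseteq P_i(x)\qquad(x\in U_k).$$
Put $U_0=X\setminus(B_i\cap W_i)$ and $V_0=X_i$. Take a partition of unity $(\chi_k)_{k=0}^r$ subordinate to $(U_k)_{k=0}^r$, and define
$$F_i(x)=\sum_{k:\,\chi_k(x)>0}\chi_k(x)\,cl\big(D_i(x)\cap V_k\big).$$
The values are nonempty compact convex subsets of $D_i(x)$. The map is l.s.c., because the $k$th summand is l.s.c. on $U_k$ and tends uniformly to zero as its coefficient does. For $x\in B_i\cap W_i$ we have $F_i(x)\subseteq coP_i(x)$.

Lemma 2.1, or property (L), gives $x$ with $x_i\in F_i(x)$ for all $i$. This point lies in every $W_i$ and in some $B_i$. For that index, $x_i\in coP_i(x)$, contrary to (H3).

(ii) The set $X_j$ has more than one point. Choose a nonconstant continuous affine function $\varphi$ on it, with minimum $-1$ and maximum $1$. Let $b$ be a minimizer and put $K=\frac12(X_j+b)$. Then $K\subseteq X_j$ and $\varphi\le0$ on $K$. Since $K$ is affinely homeomorphic to $X_j$, it has a Michael self-map $S$ without fixed points. For $y\in X_j$, put
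$$
D(y)=\begin{cases}S(y),&y\in K,\\ K,&y\notin K,\ \varphi(y)\le0,\\ \{z\in X_j:\varphi(z)\le\varphi(y)^2\},&\varphi(y)>0.\end{cases}
$$
On the open set $\{\varphi>0\}$, this is the closure of $y\mapsto\{z:\varphi(z)<\varphi(y)^2\}$, which has open lower sections. At the remaining points $D$ is l.s.c. because $S$ is l.s.c., $K$ is closed, and $D(y)\supseteq K$ for all $y\notin K$. Thus $D$ is a Michael map.

Its fixed point set is $\{\varphi=1\}$, which is nonempty and closed. At each fixed point $y$ we have $b\in D(y)$ and $\varphi(b)<\varphi(y)$.

Take $D_j(x)=D(x_j)$ and $\varphi_j=\varphi$. For $i\ne j$, take $D_i(x)=X_i$ and $\varphi_i=0$. For all four types, $P_i(x)=\{z_i:\varphi_i(z_i)<\varphi_i(x_i)\}$. Hypotheses (H1)–(H3) hold, and there is no solution. □

*Remark 3.5.* By Theorems 3.1 and 3.4, open lower sections cannot be replaced by lower semicontinuity in Theorems 3.1–3.5 of [3]. This remains so for closed convex constraint values, compact strategy sets in locally convex spaces, and continuous affine scalar data. By Corollary 3.1, metrizability cannot be omitted from Wu's theorem [11].

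## 4. Applications

We finish with exact criteria for the (Debreu VEP). Call such a problem *regular* if it satisfies (H1) and (H2), if $\bigcap_iW_i\neq\emptyset$, and if each $\phi_i$ is continuous and is a natural $C_i$-quasifunction in its own variable. The last condition means that
$$\phi_i(x^i,\lambda z_i+(1-\lambda)z_i')\in co\{\phi_i(x^i,z_i),\phi_i(x^i,z_i')\}-C_i$$
for all $x^i,z_i,z_i'$ and all $\lambda\in[0,1]$.

THEOREM 4.1. *Let $I$ be any index set. Suppose that each compact convex strategy set $X_i$ is the closed convex hull of a dyadic compact subset. The following are equivalent.*

(a) *Every $X_i$ is metrizable.*

(b) *Every problem of type* (I)–(IV) *on these strategy sets satisfying* (H1)–(H3) *has a solution.*

(c) *Every regular* (Debreu VEP) *on these strategy sets has a solution.*

*Proof.* Theorem 3.4(i) shows that (a) implies (b).

For a regular (Debreu VEP), we have
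$$P_i(x)=\{z_i:\phi_i(x^i,z_i)-\phi_i(x)\in-intC_i\}.$$
This map has an open graph by continuity. Its values are convex, since $intC_i$ is convex and $intC_i+C_i\subseteq intC_i$; this is the argument of [3, Theorem 4.1]. Since $C_i$ is proper, $0\notin intC_i$, and so $x_i\notin P_i(x)$. Thus (H3) holds, and (b) implies (c).

If some $X_j$ is not metrizable, it lacks property (L) by Corollary 3.1. Theorem 3.4(ii), with $\phi_i(x)=\varphi_i(x_i)$, gives a regular (Debreu VEP) without solutions. Hence (c) implies (a). □

THEOREM 4.2. *Let $I$ be any index set. For each $i$, let $X_i$ be the weak\* compact set of finitely additive probability measures on all subsets of a nonempty action set $S_i$. Then every regular* (Debreu VEP) *on these strategy sets has a solution if and only if every $S_i$ is finite.*

*Proof.* If all $S_i$ are finite, each $X_i$ is a finite-dimensional simplex. Hypothesis (H3) holds as in the preceding proof, and Theorem 3.4(i) applies. If some $S_j$ is infinite, apply Corollary 3.2(b) and Theorem 3.4(ii). □

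*Remark 4.1.* Neither criterion involves the number of players. Every regular problem with uncountably many players, each choosing a number in $[0,1]$, has a solution. Solvability can fail when a single player chooses all these numbers. It can also fail when one strategy set is the price simplex of the commodity space $\ell_\infty$ used in equilibrium theory [22], which is the case $S_i=\mathbb N$ of Theorem 4.2.
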